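# Do the Locations of a Marked Poisson Process Help to Estimate the Density of the Marks? Exact Minimax Rates under a Matérn Copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a stationary random field on $R^d$ with a known Gaussian copula of Matérn type and smoothness $\nu$. Its marginal density $f$ is unknown, but near $0$ it is bounded below and has a bounded second derivative. The field is observed at the atoms of an independent Poisson process of fixed intensity in a cube of volume $n$. We find the exact order of the minimax root mean square error for $f(0)$, for every $d$ and $\nu$. If $d\ge2$ or $\nu<5/2$, it is the rate $n^{-2/5}$ of kernel estimators. On the line it is faster when $\nu\ge5/2$, changes form at $\nu=3$ and $\nu=7/2$, and equals $n^{-1/2}$ precisely when $\nu>7/2$. The gain requires the locations: for estimators based on the marks alone, the minimax rate is always $n^{-2/5}$.

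*Mathematics Subject Classification:* Primary 62G07; Secondary 62C20, 62M30.

*Key words and phrases:* marked point process, Poisson sampling, Gaussian copula, Matérn field, minimax rate, divided difference.

## 1. Introduction

Suppose that a stationary field $X=\{X_z\}$ with marginal density $f$ is observed at the atoms of an independent Poisson process $N$ in a domain $V\subset R^d$. Takahata [19] studied the estimator

$$f_V(x)=\frac1{N(V)h_{N(V)}}\int_VK\Big(\frac{X_z-x}{h_{N(V)}}\Big)N(dz)$$

under a condition on maximal correlations. When $f''$ is bounded he obtained the error $O(|V|^{-2/5})$, which is the minimax rate for independent observations. Related results are due to Masry [14] and Ellis [8].

This estimator depends only on the unordered collection of marks. Discarding the locations looks harmless, since they are independent of the field and their law does not involve $f$. We ask whether anything is lost.

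The mixing conditions of [19] are invariant under increasing transformations of $X$. It is therefore natural to fix the copula and let $f$ vary. We take the Gaussian copula with Matérn correlation, a standard model in geostatistics [5, 18], and treat the correlation as known.

The answer depends on the dimension and on the smoothness $\nu$.

- If $d\ge2$ or $\nu<5/2$, the locations do not improve the rate. If $d\ge2$ or $\nu\le2$, they even disappear from the local likelihood ratios (Theorem 5.2).
- If $d=1$ and $\nu\ge5/2$, they do improve it. For $\nu>7/2$, a density with only two derivatives can be estimated at the parametric rate (Theorems 3.1 and 3.2).
- No estimator based on the marks alone improves on $|V|^{-2/5}$ (Theorem 5.1).

Parametric rates for densities are known in two other situations. In the first, a process with rough paths is recorded continuously or at increasing frequency (Castellana and Leadbetter [6], Bosq [4], Blanke and Pumo [2]). There smooth paths are an obstacle: the kernel estimator loses a logarithm even with a continuous record [17]. In the second, $f$ has a convolution structure (Frees [9], Schick and Wefelmeyer [15]). Here the sampling intensity is fixed, $f$ has no such structure, and smooth paths produce the gain.

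For copula models, Klaassen and Wellner [11] and Chen, Wu and Yi [7] obtain efficient estimators of the copula parameter and, in [7], of smooth functionals of the marginal law. Those results concern asymptotic variances of functionals that are estimable at the parametric rate to begin with. That Poisson sampling reveals features hidden from a lattice goes back to Shapiro and Silverman [16], for spectra. I know of no earlier determination of the minimax rate in the present model.

The following count, which is only heuristic, explains the gain. An interval of length $n$ contains about $nh^3$ clusters of four sites with diameter $h$. For a very smooth field, three Gaussian scores in such a cluster predict the fourth to within $h^3$. A perturbation of $f$ of height $\varepsilon$ and width $h$ moves the scores by $\varepsilon h$ in a fraction $h$ of the clusters. The resulting information is $nh^4(\varepsilon h/h^3)^2=n\varepsilon^2$, which does not decrease with $h$.

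Our estimator collects this information over all scales. It is a one-step correction of a pilot estimator, arranged as a telescoping sum in the manner of multilevel Monte Carlo [10]. The lower bound is reduced to Sobolev interpolation at Poisson points, for which we adapt a construction of Favard and de Boor [3].

## 2. Preliminaries

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The following conditions are in force throughout.

**A.1** $Y$ is a continuous centered stationary Gaussian field on $R^d$ with variance one and spectral density $s(\omega)\propto(a^2+|\omega|^2)^{-\nu-d/2}$. The numbers $a,\nu>0$ are known.

**A.2** $X_z=F^{-1}(\Phi(Y_z))$, where $F$ has a density $f\in\mathcal F$. Here $\mathcal F$ consists of the densities on $R$ that are $C^2$ on $[-1,1]$ and satisfy $f\ge1/L$ and $|f''|\le L$ there. The constant $L\ge5$ is fixed.

**A.3** $N$ is a Poisson process with known constant intensity $\lambda>0$, independent of $Y$. We observe the pairs $(z,X_z)$, $z\in Z$, where $Z$ is the set of atoms in $V_n=[0,n^{1/d}]^d$.

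Put $T=\Phi^{-1}\circ F$, so that $Y_z=T(X_z)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on $f\in\mathcal F$. Moments of sums over distinct atoms are computed by the Mecke formula [13].

The correlation $r(z)\propto(a|z|)^\nu K_\nu(a|z|)$ is positive and smooth off the origin. It decays exponentially, together with its derivatives. For $|z|\le1$ we have $1-r(z)\gtrsim|z|^2$, and also $1-r(z)\lesssim|z|^2$ if $\nu>1$. The paths are $C^p$ for integers $p<\nu$.

We write $\|\cdot\|$ for the norm of $L^2(\varphi(y)dy)$ and $\|\cdot\|_2$ for that of $L^2(P)$. Let $H_m$ be the orthonormal Hermite polynomials, so that $H_m'=\sqrt mH_{m-1}$, and let $\theta_m$ be the Hermite coefficients of a function $\theta$. The Mehler operator $P_\rho\theta(y)=E\theta(\rho y+\sqrt{1-\rho^2}\,Y_0)$ satisfies

$$P_\rho H_m=\rho^mH_m,\qquad E\{\theta(Y_z)\mid Y_0\}=P_{r(z)}\theta(Y_0),\qquad \sum_m\rho^mH_m(y)^2=\frac{e^{\rho y^2/(1+\rho)}}{\sqrt{1-\rho^2}}.\tag{2.1}$$

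The next two lemmas are of a standard kind. The first shows that the mixing conditions of [19] hold.

**Lemma 2.1.** *The maximal correlation between the $\sigma$-fields generated by $Y$ on two sets at distance $\tau$ is at most $Ce^{-c\tau}$.*

**Proof.** For Gaussian families, the maximal correlation is the supremum of the correlations of linear combinations [12]. Let $\tau\ge2$. Multiply $r$ by a smooth cutoff equal to $0$ for $|z|\le\tau-1$ and to $1$ for $|z|\ge\tau$. This does not change covariances between the two sets. The Fourier transform of the product is bounded by $Ce^{-c\tau}s(\omega)$, and the Schwarz inequality gives the claim. ∎

**Lemma 2.2.** *Let $k\ge0$, and let $\Psi(t;y_0,\dots,y_k)$, $t\in(R^d)^k$, vanish unless all $|t_i|\le1$. Let $U$ be the sum of $\Psi(z_1-z_0,\dots,z_k-z_0;Y_{z_0},\dots,Y_{z_k})$ over tuples of distinct atoms with $z_0$ in a cube $V$. With $\Psi_t=\Psi(t;Y_0,Y_{t_1},\dots,Y_{t_k})$,*

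$$EU=\lambda^{k+1}|V|\int E\Psi_t\,dt,\qquad \operatorname{Var}U\lesssim|V|\int E\Psi_t^2\,dt .$$

**Proof.** The first identity is the Mecke formula. Write $U=\sum U_i$ according to the unit cell containing $z_0$. The number of terms in $U_i$ is bounded by a power of the number of atoms within distance one of that cell. The Schwarz inequality and the Mecke formula therefore give $\sum EU_i^2\lesssim|V|\int E\Psi_t^2dt$. For distant cells, $E(U_i\mid N)$ and $E(U_{i'}\mid N)$ are independent, and $\operatorname{Cov}(U_i,U_{i'}\mid N)$ is controlled by Lemma 2.1. Summing the covariances completes the proof. ∎

On the line, the rates are governed by one function. With $\bar\nu=\lceil\nu\rceil$ and $0<t,h\le1$, put

$$v(t)=\begin{cases}t^{2\nu-2\bar\nu},&\nu<\bar\nu,\\ \log(e/t),&\nu=\bar\nu,\end{cases}\qquad I(h)=h^{1-\bar\nu}\Big(1+\int_h^1\frac{dt}{t^2v(t)}\Big).$$

Since $v$ decreases,

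$$h^{-\bar\nu}/v(h)\lesssim I(h),\qquad b^{\bar\nu-1}I(h)\le I(h/b)\lesssim b^{\bar\nu}I(h)\quad(b\ge1).\tag{2.2}$$

## 3. Main Results for the Marked Point Process

For $d\ge2$ put $\psi_n=n^{-2/5}$. For $d=1$ define $\psi_n$ by the following table, which also records the order of $I(h)$ as $h\to0$.

| $\nu$ | $I(h)$ | $\psi_n$ |
|---|---|---|
| $\nu\le2$ | $o(h^{-2})$ | $n^{-2/5}$ |
| $2<\nu<5/2$ | $h^{-2}$ | $n^{-2/5}$ |
| $\nu=5/2$ | $h^{-2}\log(1/h)$ | $(n\log n)^{-2/5}$ |
| $5/2<\nu<3$ | $h^{3-2\nu}$ | $n^{-1/(5-\nu)}$ |
| $\nu=3$ | $h^{-3}/\log(1/h)$ | $n^{-1/2}\log n$ |
| $3<\nu<7/2$ | $h^{-3}$ | $n^{-1/2}(\log n)^{1/2}$ |
| $\nu=7/2$ | $h^{-3}\log(1/h)$ | $n^{-1/2}(\log\log n)^{1/2}$ |
| $\nu>7/2$ | $O(h^{-\bar\nu})$ | $n^{-1/2}$ |

**Theorem 3.1.** (Upper Bound) *Under A.1–A.3 there are estimators $\hat f_n$ such that, for all large $n$,*

$$\sup_{f\in\mathcal F}E_f\{(\hat f_n-f(0))^2\}\le C\psi_n^2 .$$

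**Theorem 3.2.** (Lower Bound) *Under A.1–A.3, for all large $n$, every estimator $\hat f_n$ satisfies*

$$\sup_{f\in\mathcal F}E_f\{(\hat f_n-f(0))^2\}\ge c\psi_n^2 .$$

**Remark.** Put $h_j=2^{-j}$. If $d=1$, $5/2\le\nu\le7/2$ and $h_J^2\asymp\psi_n$, then the table gives

$$\sum_{j=1}^J\frac1{h_j^3I(h_j)}\asymp n\psi_n^2 .\tag{3.1}$$

For $\nu<3$ the terms grow geometrically, so the finest scale determines the rate. For $\nu\ge3$ an unbounded number of scales contribute.

## 4. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Let $K$ be a bounded symmetric density on $[-1,1]$ and let $h=n^{-1/5}$. By Lemma 2.2 with $k=0$, the estimator

$$(\lambda nh)^{-1}\sum_{z\in Z}K(X_z/h)\tag{4.1}$$

has bias $O(h^2)$ and variance $O(1/(nh))$, uniformly on $\mathcal F$. It remains to treat $d=1$, $\nu\ge5/2$.

*Splitting the sample.* We use the three subsamples on $[0,n/5]$, $[2n/5,3n/5]$ and $[4n/5,n]$. Given $N$, the Gaussian vector of one subsample has at most $\#Z$ canonical correlations $\rho_i$ with the other two. Each is $O(e^{-cn})$ by Lemma 2.1, and the Kullback divergence from independence is $-\frac12\sum\log(1-\rho_i^2)$. So the joint law is exponentially close in total variation to the product law. Our estimator will be bounded, and we may treat the subsamples as independent.

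*The pilot.* Let $F^*(x)$ be the proportion of the intervals $[i-1,i)$, $1\le i\le n/5$, that contain an atom and whose first atom has mark at most $x$, divided by $1-e^{-\lambda}$. This is an average of bounded, stationary, exponentially mixing variables with mean $F(x)$. Hence $E(F^*(x)-F(x))^4\lesssim n^{-2}$ [1, §27].

Among the distribution functions of members of $\mathcal F$, choose $\tilde F$ whose distance from $F^*$ in $L^2[-\frac12,\frac12]$ is within $n^{-1/2}$ of the infimum. A countable dense subset gives a measurable choice. Put

$$\delta=n^{-1/2}+\|\tilde F-F\|_{L^2[-1/2,1/2]},\qquad M=\sqrt n\,\delta\ge1 .$$

Then $EM^4\lesssim1$. For a small constant $\delta_0$, the event $\delta>\delta_0$ has probability $O(n^{-2})$ and can be neglected. From now on we condition on the first subsample and assume $\delta\le\delta_0$.

Put $\tilde T=\Phi^{-1}\circ\tilde F$, $y_0=\tilde T(0)$ and $B_i=\{y:|y-y_0|\le i/(10L)\}$. The observable scores are

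$$\tilde Y_z=\tilde T(X_z)=S(Y_z),\qquad S=\tilde T\circ F^{-1}\circ\Phi .$$

The map $S$ is nondecreasing. On $[-\frac12,\frac12]$ the functions $T$ and $\tilde T$ are bounded in $C^3$, and $T'\ge2/L$. The Gagliardo–Nirenberg inequality, applied to $\tilde T-T$, shows that $B_9\subset T([-\frac12,\frac12])$ and

$$\|S-\mathrm{id}\|_{L^2(B_9)}\lesssim\delta,\qquad \sup_{B_9}|(S-\mathrm{id})^{(p)}|\lesssim\delta^{(6-2p)/7}\quad(0\le p\le3).\tag{4.2}$$

In particular, composition with $S$ takes a $C^3$ function supported in $B_i$, $i\le7$, to a $C^3$ function supported in $B_{i+1}$. Such functions are given the value $0$ at $\pm\infty$.

Let $\chi_i$ be a smooth cutoff of fixed shape, equal to $1$ on $B_i$ and supported in $B_{i+1}$. Put

$$u(y)=y\chi_1(y),\qquad\theta=u\circ S-u .$$

Then $\theta$ is supported in $B_3$ and satisfies the bounds (4.2) in place of $S-\mathrm{id}$. Moreover,

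$$f(0)=\frac{\varphi(T(0))\,\tilde T'(0)}{S'(T(0))},\qquad S'(T(0))=1+\theta'(y_0)+O(\delta^{8/7}).$$

It therefore suffices to construct $\hat D$ with

$$\|\hat D-\theta'(y_0)\|_2\lesssim M^2\psi_n .\tag{4.3}$$

Indeed, clip $F^*(0)$ to $[1/L,1-1/L]$ and $\hat D$ to $[-\frac12,\frac12]$, and take

$$\hat f_n=\varphi(\Phi^{-1}(F^*(0)))\,\tilde T'(0)/(1+\hat D).$$

The theorem then follows from $EM^4\lesssim1$.

*Clusters.* Let $k$ be $3$ or $4$, and let $J$ be an integer to be chosen. For $4\le j\le J$ define the disjoint sets

$$\mathcal T_j=\{t\in R^k:\ (2i-1)h_j\le t_i<2ih_j\ \ (i<k),\quad(2k-1)h_j\le t_k\le1\}.$$

For a process $\xi$, the error of polynomial extrapolation to $0$ is

$$R_t\xi=\xi(0)-\sum_{i=1}^k\ell_i\xi(t_i)=\pm t_1\cdots t_k\,\xi[0,t_1,\dots,t_k],\qquad \ell_i=\prod_{p\ne i}\frac{t_p}{t_p-t_i}.$$

Square brackets denote divided differences. For $t\in\mathcal T_j$ we have $|\ell_i|\lesssim1$ and $|\ell_k|\lesssim(h_j/t_k)^{k-1}$. Hence

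$$\sum\ell_i=1,\qquad\sum|\ell_i|t_i^q\lesssim h_j^q\quad(q=0,1,2),\qquad\sum|\ell_i|t_i^k\lesssim h_j^{k-1}t_k .\tag{4.4}$$

Write $\|\cdot\|_*=\sup_{x\in B_8}E\{(\cdot)^2\mid Y_0=x\}^{1/2}$. The quantity $t_k\xi[0,t_1,\dots,t_k]$ is a difference of two weighted averages of $\xi^{(k-1)}/(k-1)!$ over $[0,t_k]$. Thus

$$\|R_t\xi\|_*\lesssim h_j^{k-1}\sup_{0\le z,z'\le t_k}\|\xi^{(k-1)}(z)-\xi^{(k-1)}(z')\|_* .\tag{4.5}$$

Given $Y_0=x\in B_8$, a linear functional of $Y$ is Gaussian, with mean and standard deviation bounded by a constant times its unconditional $L^2$ norm. We use this to evaluate the right side of (4.5).

*The telescoping sum.* Suppose that a deterministic function $\sigma(t)\gtrsim h_j^{k-1}t_k$ is given on each $\mathcal T_j$. Put

$$I_j=\int_{\mathcal T_j}\sigma^{-2}dt,\qquad \pi_j=\frac{1_{\mathcal T_j}}{I_j\sigma^2},\qquad\bar\sigma_j=\int\pi_j\sigma\,dt,\qquad A_j=\int\pi_j(t)\sum_i\ell_iP_{r(t_i)}\,dt .$$

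Define $G_J=P_{\exp(-h_J^2)}$ and $G_{j-1}=G_jA_j$. Let $w_j(y,x)$ be the kernel of $G_j$ with respect to $\varphi(x)dx$. Since $\theta$ is bounded in $C^3$ and $(P_\rho\theta)'=\rho P_\rho\theta'$, Taylor's formula gives

$$|G_J\theta-\theta|+|(G_J\theta-\theta)'|\lesssim h_J^2\quad\text{on }B_4.\tag{4.6}$$

**Lemma 4.1.** *For $3\le j\le J$, $y\in B_4$, $0\le p\le3$ and $q=0,1$,*

$$\|\partial_y^p\partial_x^qw_j(y,\cdot)\|\lesssim h_j^{-1/2-p-q}.$$

**Proof.** By (4.4), the eigenvalue $a_l(m)=\int\pi_l\sum_i\ell_ir(t_i)^mdt$ of $A_l$ on $H_m$ satisfies

$$|a_l(m)|\le\min\{1+Ch_l^2m,\ Ce^{-ch_l^2m}\}.$$

Any product of these over distinct $l$ is bounded. Indeed, the factors with $h_l^2m$ above a large constant are at most one, and the remaining numbers $h_l^2m$ have bounded sum. Keeping the factor $a_{j+1}(m)$ apart when $j<J$, we see that the eigenvalues of $G_j$ are $O(e^{-ch_j^2m})$. The squared norm in question is therefore at most

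$$C\sum_{m\ge p}m^{p+q}e^{-2ch_j^2m}H_{m-p}(y)^2\lesssim h_j^{-2p-2q}\sum_me^{-ch_j^2m}H_m(y)^2 .$$

The last sum is $O(h_j^{-1})$ by (2.1). ∎

Let $\vartheta$ be a smooth function supported in $B_4$. It may be random, but is independent of the subsample in use. It will serve as a control variate. Put

$$\eta=\theta-\vartheta\circ S,\qquad \xi=(u-\vartheta)(\tilde Y)=u(Y)+\eta(Y),\qquad W_{j,y}(x)=\chi_6(x)w_j(y,x).$$

Define the statistic

$$U_j(y)=\frac1{\lambda^{k+1}(n/5-1)}\sum\pi_j(t)\,W_{j,y}(\tilde Y_{z_0})\,R_t\xi(z_0+\cdot)-\int\pi_j(t)E\{W_{j,y}(Y_0)R_tu(Y)\}dt .$$

The sum runs over tuples of atoms $z_0,\dots,z_k$, with $t_i=z_i-z_0$ and with $z_0$ in the interval of the subsample minus its last unit. The integral is known because $r$ is known.

Put $e_j=U_j-(G_j-G_{j-1})\eta$ for $j\ge4$, and $e_3=-G_3\eta$. Then

$$\sum_{j=4}^JU_j=G_J\eta+\sum_{j=3}^Je_j .\tag{4.7}$$

**Lemma 4.2.** *Suppose that $E\|\eta\|^2\lesssim\delta^2$ and $\|R_t\xi\|_*\lesssim M'\sigma(t)$ for some $M'\ge1$, where the expectations include $\vartheta$. Let $y\in B_4$ and $0\le p\le3$. Then $\|e_3^{(p)}(y)\|_2\lesssim\delta$. For sums over any subset of $\{4,\dots,J\}$,*

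$$\Big\|\sum_je_j^{(p)}(y)\Big\|_2\lesssim M'\Big(\frac1n\sum_j\frac{h_j^{-1-2p}}{I_j}\Big)^{1/2}+M'\delta\sum_jh_j^{-3/2-p}\bar\sigma_j .\tag{4.8}$$

**Proof.** The bound for $e_3$ follows from Lemma 4.1. For $j\ge4$ write $w=\partial_y^pw_j(y,\cdot)$ and $W=\chi_6w$. By (4.2) and Lemma 4.1,

$$E\{W(\tilde Y_0)^2(R_t\xi)^2\}\lesssim M'^2\sigma(t)^2h_j^{-1-2p}.$$

The $\mathcal T_j$ are disjoint, and $\int\pi_j^2\sigma^2dt=1/I_j$. So Lemma 2.2, applied given $\vartheta$, bounds the fluctuation around the conditional mean by the first term of (4.8).

Given $\vartheta$, the mean of $U_j^{(p)}(y)$ is the $\pi_j$-average of

$$E\{w(Y_0)R_t\eta(Y)\}+E\{(W(\tilde Y_0)-W(Y_0))R_t\xi\}-E\{((1-\chi_6)w)(Y_0)R_t\eta(Y)\}.$$

By (2.1), the first term averages exactly to $((G_j-G_{j-1})\eta)^{(p)}(y)$.

For the second term, the maps $x\mapsto x+b(S(x)-x)$, $0\le b\le1$, have derivative at least $1/2$ on $B_8$. The Schwarz inequality gives

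$$E|W(\tilde Y_0)-W(Y_0)|\lesssim\delta\|W'\|\lesssim\delta h_j^{-3/2-p}.$$

As a function of $\vartheta$, the second term therefore has $L^2$ norm $O(M'\sigma(t)\delta h_j^{-3/2-p})$.

For the third term, $\eta$ is supported in $B_5$ and $1-\chi_6$ vanishes on $B_6$. Also $P(Y_0\notin B_6\mid Y_{t_i}=x)\lesssim t_i^{2k}$ for $x\in B_5$. By the Schwarz inequality and (4.4), this term is at most

$$C\|w\|\,\|\eta\|\sum|\ell_i|t_i^k\lesssim h_j^{-1/2-p}\|\eta\|\sigma(t).$$

Integrating in $t$ and summing in $j$ gives (4.8). ∎

*The first correction.* Use the second subsample with $k=3$ and $\vartheta=0$. Put $v_*=v$ if $\nu\le3$, and $v_*=1$ otherwise. The spectral representation gives

$$\|Y''_\tau-Y''_0\|_2^2\lesssim\int\min(1,\omega^2\tau^2)\,\omega^4s(\omega)d\omega\lesssim\tau^2v_*(\tau)\qquad(0<\tau\le1).$$

Here $\xi=(u\circ S)(Y)$, and $u\circ S$ is bounded in $C^3$. By the chain rule and (4.5), Lemma 4.2 applies with $M'=1$ and

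$$\sigma(t)=h_j^2t_3v_*(t_3)^{1/2}.$$

For this choice,

$$I_j\asymp h_j^{-2}\int_{5h_j}^1\frac{dt}{t^2v_*(t)},\qquad\bar\sigma_j\asymp\frac1{I_j}\int_{5h_j}^1\frac{dt}{t\,v_*(t)^{1/2}}.$$

Suppose that $\nu<7/2$, so that $I_j\asymp I(h_j)$. Take $h_J^2\asymp\psi_n$ and $\hat D=\sum U_j'(y_0)$. With $p=1$, the first term of (4.8) is $O(\psi_n)$ by (3.1). For the second term there are two cases.

- If $\nu<3$, then $\bar\sigma_j\lesssim1/I_j$ and $I_j\gtrsim h_j^{-2}$. Hence $h_j^{-5/2}\bar\sigma_j\lesssim(h_j^3I_j)^{-1/2}$. These bounds grow geometrically and have sum $O(\sqrt n\,\psi_n)$.
- If $\nu\ge3$, then $\bar\sigma_j\lesssim j^2h_j^3$, and $\sum h_j^{-5/2}\bar\sigma_j$ is bounded.

So the second term is $O(M\psi_n)$. Together with (4.6) and (4.7), this proves (4.3) for $\nu<7/2$.

*The second correction.* Let $\nu\ge7/2$ and take $h_J\asymp n^{-1/4}$. The noise in the first correction now comes mainly from the roughness of $\theta$ itself, and we remove it with a control variate.

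The first correction has $I_l\asymp h_l^{-3}$ and $\bar\sigma_l\lesssim lh_l^3$. By Lemma 4.2 it provides a function $\hat\theta=\sum U_l$ such that

$$\hat\theta=G_J\theta+\sum_{l=3}^J\tilde e_l,\qquad\sup_{y\in B_4}\|\tilde e_l^{(p)}(y)\|_2\lesssim\delta h_l^{1-p}\quad(0\le p\le3).\tag{4.9}$$

On the third subsample take $k=4$, $\vartheta=\chi_3\hat\theta$ and

$$\sigma(t)=h_j^3\Big(t_4^\alpha+\frac1{nh_j^4}\Big)^{1/2},\qquad\alpha=\min(2\nu-6,\,3/2).$$

We check the hypotheses of Lemma 4.2. Since $\|Y'''_\tau-Y'''_0\|_2^2\lesssim\tau^\alpha$ and $u$ is smooth, (4.5) gives $\|R_tu(Y)\|_*\lesssim h_j^3t_4^{\alpha/2}$. Next,

$$\eta=\eta_0-\sum_l(\chi_3\tilde e_l)\circ S,\qquad \eta_0=\theta-\theta\circ S+(\chi_3(\theta-G_J\theta))\circ S .$$

By (4.2) and (4.6), $|\eta_0'|\lesssim\delta^{8/7}+h_J^2\lesssim\delta$. With (4.9) this gives $E\|\eta\|^2\lesssim\delta^2$. For $t\in\mathcal T_j$, the contributions to $\|R_t\eta(Y)\|_*$ are as follows.

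- The function $\eta_0$ contributes $O(\delta h_j)$, by (4.4).
- A term with $l\ge j$ contributes $O(\delta h_l)$, by (4.4) and (4.9).
- A term with $l<j$ contributes $O(\delta h_j^3h_l^{-2})$, by (4.5), the chain rule and (4.9).

In the last two estimates we condition first on the path $Y$, which is independent of $\tilde e_l$. The total is $O(\delta h_j)$, and $\delta h_j\le M\sigma(t)$. So Lemma 4.2 applies with $M'=M$.

Now $\bar\sigma_j\lesssim h_j^3$, so for $p=1$ the second term of (4.8) is $O(M\delta)$. With $i=\min(j,J-j)$,

$$h_j^3I_j\gtrsim\int_{7h_j}^1\frac{dt}{(t+2^{-i})^\alpha}\gtrsim\begin{cases}1+i,&\nu=7/2,\\2^{(\alpha-1)i},&\nu>7/2.\end{cases}$$

Thus $\sum1/(h_j^3I_j)$ is $O(\log\log n)$ in the first case and $O(1)$ in the second. It follows that $\|\sum_{j\ge3}e_j'(y_0)\|_2\lesssim M^2\psi_n$.

Take $\hat D=\sum U_j'(y_0)+(G_J\vartheta)'(y_0)$. By (4.7),

$$\hat D-\theta'(y_0)=\sum_{j=3}^Je_j'(y_0)+(G_J\theta-\theta)'(y_0)+(G_J(\vartheta-\vartheta\circ S))'(y_0).$$

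The middle term is $O(n^{-1/2})$. By (4.2) and (4.9), uniformly in $y$,

$$\|\vartheta''(y)\|_2\lesssim\delta^{2/7}+\delta n^{1/4}\lesssim M\delta^{2/7},\qquad\|\vartheta'(y)\|_2\lesssim\delta^{4/7}+\delta\log n\lesssim M\delta^{4/7}.$$

Hence the last term has $L^2$ norm at most

$$\sup_y\|(\vartheta-\vartheta\circ S)'(y)\|_2\lesssim M\delta^{8/7}\le M^2n^{-1/2}.$$

This proves (4.3), and with it Theorem 3.1. ∎

We next prepare the lower bound. From now on $\theta$ denotes a function in $C_c^\infty(R)$ with $|\theta'|\le1/2$. Given $f$, let $f_\theta$ be the density whose distribution function is $\Phi(T+\theta\circ T)$.

Let $\Sigma=(r(z-z'))_{z,z'\in Z}$, and put $Q_Z(g)=g^*\Sigma^{-1}g$ for a vector $g$ indexed by $Z$. With $Y_z=T(X_z)$, a change of variables gives

$$\log\frac{dP_{f_\theta}}{dP_f}=\sum_{z\in Z}\log(1+\theta'(Y_z))-\theta(Y)^\top\Sigma^{-1}Y-\tfrac12Q_Z(\theta(Y)).\tag{4.10}$$

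By Gaussian integration by parts, $E\{\theta(Y)^\top\Sigma^{-1}Y\mid Z\}=\#Z\cdot E\theta'(Y_0)$. So the Kullback divergence of $P_f$ from $P_{f_\theta}$, given $Z$, is at most

$$\#Z\,\|\theta'\|^2+\tfrac12E\{Q_Z(\theta(Y))\mid Z\}.\tag{4.11}$$

The number $Q_Z(g)$ is the least squared norm of an interpolant of $g$ in the reproducing kernel space of $r$. That space is the Sobolev space $\mathcal H$ of order $\nu+d/2$, with an equivalent norm [21, Chaps. 10 and 13].

Cover $R^d$ by a periodic family of overlapping cubes $C_i$ of fixed side, with a periodic smooth partition of unity $\zeta_i$. The inequality $\|\sum\zeta_iu_i\|_{\mathcal H}^2\lesssim\sum\|u_i\|_{\mathcal H}^2$ is clear for integer orders, and follows for the others by interpolation. Consequently

$$Q_Z(g)\lesssim\sum_iQ_{Z\cap C_i}(g).\tag{4.12}$$

Only $O(n)$ cubes meet $V_n$. When working in one cube, we let $\zeta$ be a smooth cutoff equal to $1$ on it and supported in its double.

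**Lemma 4.3.** *Let $d\ge2$, and let $\mathcal E_n$ be the event that no two points of $Z$ are within distance $1/n$. Then $P(\mathcal E_n)\to1$, and for every $\epsilon>0$,*

$$E\{Q_Z(\theta(Y));\mathcal E_n\}\le C_\epsilon n^{1+\epsilon}\|\theta\|^2 .$$

**Proof.** The expected number of such pairs is $O(n^{1-d})$. Take cubes of side $\varrho\le d^{-1/2}$, and suppose that one of them contains the points $z_1,\dots,z_q$. The function

$$u_i(z)=\zeta(z)\prod_{j\ne i}\frac{\langle z-z_j,z_i-z_j\rangle}{|z_i-z_j|^2}$$

equals $1$ at $z_i$ and $0$ at the other points. By Leibniz's rule,

$$\|u_i\|_{\mathcal H}\le C_\varrho\, q^{\lceil\nu+d/2\rceil}\prod_{j\ne i}\frac{2\sqrt d\,\varrho}{|z_i-z_j|}.$$

Use the interpolant $\sum g(z_i)u_i$ and bound powers of $q$ by $C2^q$. The term of (4.12) for this cube is then at most

$$C_\varrho\sum_i|g(z_i)|^2\prod_{j\ne i}\frac{8d\varrho^2}{|z_i-z_j|^2}.$$

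Take $g=\theta(Y)$. By the Mecke formula and the Poisson generating functional, the expectation on $\mathcal E_n$ is at most

$$C_\varrho\|\theta\|^2\exp\Big(8d\lambda\varrho^2\int_{1/n\le|z|\le1}|z|^{-2}dz\Big)\le C_\varrho\|\theta\|^2n^{C\varrho^2},$$

where $C$ does not depend on $\varrho$. Choose $\varrho$ small. ∎

**Lemma 4.4.** *Let $d=1$. Put $\kappa_m=I((m+1)^{-1/2})$ if $\nu>1$, and $\kappa_m=(m+1)^{2/3}$ if $\nu\le1$. Then*

$$EQ_Z(\theta(Y))\lesssim n\sum_m\kappa_m\theta_m^2 .$$

**Proof.** Write $k=\bar\nu$, and use unit intervals in (4.12).

*An interpolant.* Let $z_1<\dots<z_q$ be the points in one interval. Let $p_0$ be the Newton polynomial interpolating $g$ at the first $\min(k,q)$ of them. For $i\le q-k$ put

$$\Delta_i=z_{i+k}-z_i,\qquad\Pi_i(z)=\prod_{p=1}^{k-1}(z-z_{i+p}).$$

The interpolation polynomials on $z_{i+1},\dots,z_{i+k}$ and on $z_i,\dots,z_{i+k-1}$ differ by $g[z_i,\dots,z_{i+k}]\Delta_i\Pi_i$. Hence

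$$\zeta p_0+\sum_{i\le q-k}g[z_i,\dots,z_{i+k}]\,\beta_i\tag{4.13}$$

interpolates $g$ whenever each $\beta_i$ vanishes at $z_1,\dots,z_{i+k-1}$ and agrees with $\Delta_i\Pi_i$ at $z_{i+k},\dots,z_q$.

Fix $i$, move $z_i$ to the origin, and drop the index. One admissible choice is $\beta=\zeta\Delta\Pi\,\chi(\cdot/\Delta)$, where $\chi$ is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

Call a function a bump of width $\varrho\lesssim1$ and height $A$ if it is supported in $|z|\lesssim\varrho$ and its derivatives of order $p\le k+2$ are $O(A\varrho^{-p})$. Its norm in $\mathcal H$ is $O(A\varrho^{-\nu})$. A dyadic partition of unity writes $\beta$ as a sum of bumps of widths $\varrho\gtrsim\Delta$ and heights $\Delta\varrho^{k-1}$. Since $\nu>k-1$,

$$\|\beta\|_{\mathcal H}^2\lesssim\Delta^{2k-2\nu}.$$

For $\nu<k$ the right side is $1/v(\Delta)$.

For $\nu=k$ we must gain a logarithm. Suppose that $\Delta\le1/16$ and that no point other than $z_i,\dots,z_{i+k}$ lies within $\sqrt\Delta$ of the origin. For dyadic $\varrho\in[2\Delta,\sqrt\Delta]$, let $\zeta_\varrho$ be a rescaled cutoff, equal to $1$ on $[-\varrho/2,\varrho/2]$ and supported in $[-\varrho,\varrho]$. The function

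$$(1-\zeta_\varrho(z))\beta(z)+\zeta_\varrho(z)\,z\,\Pi(z)$$

has the same values as $\beta$ at all the points. Its first summand has norm $O(\Delta/\varrho)$. Its second is a bump of width $\varrho$ and height $\varrho^k$, with Fourier transform $O(\varrho^{k+1}(1+\varrho|\omega|)^{-k-2})$.

The sum of these transforms over $\varrho$ is $O((1+|\omega|)^{-k-1}(1+\Delta|\omega|)^{-1})$. So the sum of the second summands has squared norm $O(\log(1/\Delta))$. There are $\asymp\log(1/\Delta)$ values of $\varrho$, and averaging over them gives an admissible function with squared norm $O(1/v(\Delta))$.

If another point lies within $\sqrt\Delta$, we keep the bound $O(1)$. Given the tuple, this event has probability $O(\sqrt\Delta)=O(1/v(\Delta))$, even when weighted by the number of points in the interval.

Apply the Schwarz inequality to the $q$ terms of (4.13), with $p_0$ in Newton form, and then the Mecke formula. For deterministic $g$ and a unit interval $C_i$ we obtain

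$$EQ_{Z\cap C_i}(g)\lesssim\sum_{p<k}\int|g[t_0,\dots,t_p]|^2dt+\int\frac{|g[t_0,\dots,t_k]|^2}{v(t_k-t_0)}dt,\tag{4.14}$$

with integration over increasing tuples in $C_i$.

*Pure frequencies.* Let $g(z)=e^{i\omega z}$ and $h=1/(1+|\omega|)$. Put $E_p=\int|g[t_0,\dots,t_p]|^2dt$, so that $E_0=1$. Since $|g[t_0,\dots,t_p]|\le h^{-p}$, tuples of diameter at most $h$ contribute $O(h^{-p})$. By the recursion for divided differences, tuples of diameter in $[\varrho/2,\varrho]$ contribute $O(E_{p-1}/\varrho)$. Summing over dyadic $\varrho\ge h$ gives $E_p\lesssim h^{-p}$ by induction.

The same decomposition bounds the last integral in (4.14) by a constant times

$$\frac{h^{-k}}{v(h)}+h^{1-k}\sum_{h\le\varrho\le1}\frac1{\varrho\,v(\varrho)}\lesssim I(h).$$

Therefore $EQ_Z(e^{i\omega\cdot})\lesssim nI(1/(1+|\omega|))$.

*Hermite expansion.* Let $\Omega_m$ be a sum of $m$ independent variables with density $s$. Then

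$$E\theta(Y_0)\theta(Y_z)=\sum_m\theta_m^2r(z)^m=\sum_m\theta_m^2Ee^{i\Omega_mz}.$$

It follows that

$$EQ_Z(\theta(Y))\lesssim n\sum_m\theta_m^2\,E\,I\big(1/(1+|\Omega_m|)\big).$$

If $\nu>1$, then $2\le k<2\nu$, so $E|\Omega_m|^k\lesssim m^{k/2}$ by Rosenthal's inequality. By (2.2), the last expectation is $O(\kappa_m)$.

If $\nu\le1$, then $I(h)\lesssim h^{-\nu}$. Moreover $E|\Omega_m|^{3\nu/2}\lesssim m$, since the summands are symmetric and $3\nu/2<\min(2,2\nu)$. Jensen's inequality again gives $O(\kappa_m)$. ∎

**Proof of Theorem 3.2.** Take $f=\varphi$, and let $\mathcal E_n$ be the sure event when $d=1$. Fix an odd $g\in C_c^\infty(-1,1)$ with $g'(0)=1$, and put $g_h=hg(\cdot/h)$. If $\theta$ is a combination of such functions with small $C^3$ norm, then $f_\theta\in\mathcal F$ and

$$f_\theta(0)-f(0)=\varphi(0)\theta'(0).$$

Let $\varepsilon$ be a small constant. We shall find such a $\theta$ with $\theta'(0)\gtrsim\varepsilon\psi_n$, for which the expectation of (4.11) on $\mathcal E_n$ is $O(\varepsilon^2)$. By Pinsker's inequality, applied given $Z$, the total variation distance between $P_f$ and $P_{f_\theta}$ is then at most $C\varepsilon+o(1)$. The theorem follows from Le Cam's two-point bound [20, Chap. 2].

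*Case $d\ge2$ or $\nu<5/2$.* Take $h=n^{-1/5}$ and $\theta=\varepsilon h^2g_h$. Then $n\|\theta'\|^2\lesssim\varepsilon^2$ and $n\|\theta\|^2\lesssim\varepsilon^2n^{-2/5}$. For $d\ge2$ apply Lemma 4.3. For $d=1$ apply Lemma 4.4, noting that $\kappa_m\lesssim m+1$ and $\sum m\theta_m^2=\|\theta'\|^2$.

*Case $d=1$, $5/2\le\nu\le7/2$.* Here $\kappa_m\ge m+1$, so it is enough to bound $n\sum\kappa_m\theta_m^2$. We claim that

$$\sum_m\kappa_m\theta_m^2\lesssim\sum_j\varepsilon_j^2h_j^3I(h_j)\qquad\text{for }\theta=\sum_j\varepsilon_jg_{h_j}.\tag{4.15}$$

The operator $\mathcal L=\partial_y^2-y\partial_y$ has eigenvalue $-m$ on $H_m$. We have $\|g_h\|\lesssim h^{3/2}$ and $\|\mathcal L^2g_h\|\lesssim h^{3/2-4}$. So the projection of $g_{h_j}$ on the block $4^l\le m+1<4^{l+1}$ has norm $O(h_j^{3/2}\min(1,2^{-4(l-j)}))$.

On this block $\kappa_m\asymp I(h_l)$. By (2.2) with $\bar\nu\in\{3,4\}$, the $\kappa$-weighted norm of the projection is $O(2^{-|l-j|}(h_j^3I(h_j))^{1/2})$. Young's inequality gives (4.15).

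Choose $J$ with $h_J^2\asymp\psi_n$. If $\nu<3$, take the single term $\theta=\varepsilon h_J^2g_{h_J}$. It has the required properties because $nh_J^7I(h_J)\asymp1$.

If $\nu\ge3$, put

$$b_j=\frac1{h_j^3I(h_j)},\qquad B=\sum_{1\le j\le J/2}b_j\asymp n\psi_n^2,\qquad\varepsilon_j=\frac{\varepsilon b_j}{\sqrt{nB}}\quad(1\le j\le J/2).$$

The right side of (4.15) is $\varepsilon^2/n$, and $\theta'(0)=\varepsilon\sqrt{B/n}\asymp\varepsilon\psi_n$. The $C^3$ norm of $\theta$ is $O(h_J^{-1}\psi_n)=o(1)$.

*Case $d=1$, $\nu>7/2$.* Take $\theta=\varepsilon n^{-1/2}g$. The $\kappa_m$ grow polynomially and the Hermite coefficients of $g$ decrease faster than any power, so Lemma 4.4 applies. ∎

## 5. Main Results for the Marks Alone

Call an estimator *location-free* if it depends on the data only through the point process $\sum_{z\in Z}\delta_{X_z}$. It may use $n$, $\lambda$ and the correlation function. The estimator $f_V$ of [19] is location-free, with any kernel and any bandwidth chosen from the marks.

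**Theorem 5.1.** (Location-Free Estimators) *Under A.1–A.3, for every $d$ and $\nu$,*

$$\inf_{\hat f_n\ \text{location-free}}\ \sup_{f\in\mathcal F}E_f\{(\hat f_n-f(0))^2\}\asymp n^{-4/5}.$$

Together with Section 3, this shows that the locations improve the minimax rate if and only if $d=1$ and $\nu\ge5/2$.

The next theorem concerns the local alternatives behind the rate $n^{-2/5}$. Fix $f\in\mathcal F$ and $g\in C_c^\infty(R)$. With $h=n^{-1/5}$, put

$$\theta(y)=h^3g\big((y-T(0))/h\big),\qquad f_n=f_\theta .$$

Then $f_n(x)=f(x)\{1+h^2g'(T'(0)x/h)+O(h^3)\}$.

**Theorem 5.2.** (Likelihood Ratio) *Assume A.1–A.3, and suppose that $d\ge2$ or $\nu\le2$. Then, in $P_f$-probability,*

$$\log\frac{dP_{f_n}}{dP_f}-\sum_{z\in Z}\log\frac{f_n(X_z)}{f(X_z)}\longrightarrow0 .$$

For these alternatives, the likelihood ratio of the whole marked process can thus be computed asymptotically as if the marks were independent and the locations unobserved.

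## 6. Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** The estimator (4.1) gives the upper bound. By Theorem 3.2, the lower bound needs proof only for $d=1$, $\nu\ge5/2$.

Given $Y$, the points $Y_z$, $z\in Z$, form a Poisson process with mean measure $\lambda\mu$, where $\mu=\int_0^n\delta_{Y_t}dt$. Put $b=n^{-4}$, and let $\Lambda$ be the density of the convolution of $\mu$ with the centered normal law of variance $b^2$.

We first show that, in total variation norm,

$$E\|\mu-\Lambda(y)dy\|_{TV}\to0 .\tag{6.1}$$

Let $0\le\chi\le1$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ off $[-2,2]$. For $0<\epsilon<1$ put $\mu_\epsilon=\int_0^n\chi(Y_t'/\epsilon)\delta_{Y_t}dt$. The expected mass of $\mu-\mu_\epsilon$ is $O(n\epsilon)$. For a test function $w$, integration by parts gives

$$\Big|\int w'd\mu_\epsilon\Big|=\Big|\int_0^n\frac{\chi(Y_t'/\epsilon)}{Y_t'}\,dw(Y_t)\Big|\lesssim\epsilon^{-2}\Big(1+\int_0^n|Y_t''|dt\Big)\sup|w| .$$

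So $\mu_\epsilon$ has a density whose variation has expectation $O(n\epsilon^{-2})$. The left side of (6.1) is therefore $O(n\epsilon+nb\epsilon^{-2})$. The choice $\epsilon=b^{1/3}$ proves (6.1).

Next, $E\Lambda=n\varphi_*$, where $\varphi_*$ is the centered normal density of variance $1+b^2$. The covariance of $e^{i\omega Y_t}$ and $e^{i\omega Y_0}$ is $e^{-\omega^2(1-r(t))}-e^{-\omega^2}$. By Plancherel's formula,

$$\int\operatorname{Var}\Lambda(y)\,dy\lesssim n\int_R\big\{(1+b^2-r(t))^{-1/2}-(1+b^2)^{-1/2}\big\}dt\lesssim n\log n .$$

Hence $E\int_{-1}^1(\sqrt\Lambda-\sqrt{n\varphi_*})^2dy\lesssim\log n$. Put $h=n^{-1/5}$. By averaging, there is a nonrandom $y_n\in[-\frac1{10},\frac1{10}]$ such that the interval $W=[y_n-h,y_n+h]$ satisfies

$$E\int_W(\sqrt\Lambda-\sqrt{n\varphi_*})^2dy\lesssim h\log n\to0 .\tag{6.2}$$

Take $f=\varphi(\cdot+y_n)$ and $\theta=\varepsilon h^3g((\cdot-y_n)/h)$, with $g$ as in the proof of Theorem 3.2. For small $\varepsilon$, both $f$ and $f_\theta$ lie in $\mathcal F$, and $f_\theta(0)-f(0)=\varepsilon h^2\varphi(y_n)$.

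Put $S=\mathrm{id}+\theta$. The shifted marks $X_z+y_n$ equal $Y_z$ under $f$ and $S^{-1}(Y_z)$ under $f_\theta$. By (6.1), at a cost $o(1)$ in total variation, we may replace them by processes that are Poisson given $Y$, with intensities $\lambda\Lambda$ and $\lambda(\Lambda\circ S)S'$.

These intensities agree off $W$, and the map $w\mapsto(w\circ S)\sqrt{S'}$ is an isometry of $L^2(W)$. Thus

$$\|\sqrt\Lambda-\sqrt{(\Lambda\circ S)S'}\|_{L^2(W)}\le2\|\sqrt\Lambda-\sqrt{n\varphi_*}\|_{L^2(W)}+\sqrt n\,\|\sqrt{\varphi_*}-\sqrt{(\varphi_*\circ S)S'}\|_{L^2(W)} .$$

The last term is $O(\varepsilon\sqrt{nh^5})=O(\varepsilon)$.

Poisson processes with intensities $\Lambda_0$ and $\Lambda_1$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{\Lambda_0}-\sqrt{\Lambda_1})^2)$. So their total variation distance is at most $\|\sqrt{\Lambda_0}-\sqrt{\Lambda_1}\|_{L^2}$. Averaging over $Y$ and using (6.2), we find that the two laws of the marks are at distance at most $C\varepsilon+o(1)$. The two-point bound completes the proof. ∎

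**Proof of Theorem 5.2.** Put $A=\theta(Y)^\top\Sigma^{-1}Y$ and $B=\sum_{z\in Z}Y_z\theta(Y_z)$. By (4.10), the difference in the theorem equals

$$B-A-\tfrac12Q_Z(\theta(Y))+\tfrac12\sum_{z\in Z}\theta(Y_z)^2 .$$

We have $n\|\theta\|^2\to0$ and $n\|\theta'\|^2=O(1)$, so the last term is negligible. Also

$$E\{Q_Z(\theta(Y));\mathcal E_n\}\to0 .\tag{6.3}$$

For $d\ge2$ this follows from Lemma 4.3. For $d=1$ it follows from Lemma 4.4, because $\kappa_m=o(m)$ when $\nu\le2$.

Given $Z$, both $A$ and $B$ have mean $\#Z\cdot E\theta'(Y_0)$. By Lemma 2.2, $\operatorname{Var}B\to0$. It remains to show that $E\{\operatorname{Var}(A\mid Z);\mathcal E_n\}\to0$.

Put $\Gamma=\sum_z\theta'(Y_z)$ and $D=A-\Gamma$. For smooth functions $G$ of $(Y_z)_{z\in Z}$, with $G$ and its gradient of polynomial growth, Gaussian integration by parts gives $E\{DG\mid Z\}=E\{\sum_z\theta(Y_z)\partial_zG\mid Z\}$. Take $G=1$, $G=D$ and $G=\Gamma$, and integrate by parts once more. We obtain $E\{D\mid Z\}=0$ and

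$$E\{D^2\mid Z\}=E\{Q_Z(\theta(Y))\mid Z\}+\#Z\,\|\theta'\|^2,$$

$$E\{D\Gamma\mid Z\}=\#Z\,\big(E\{Y_0\theta(Y_0)\theta'(Y_0)\}-\|\theta'\|^2\big).$$

The diagonal terms of $\operatorname{Var}(\Gamma\mid Z)$ sum to at most $\#Z\,\|\theta'\|^2$. The multiples of $\|\theta'\|^2$ therefore cancel, leaving

$$\operatorname{Var}(A\mid Z)\le E\{Q_Z(\theta(Y))\mid Z\}+C\,\#Z\,\|\theta\|\,\|\theta'\|+\sum_{z\ne z'}\sum_{m\ge1}(\theta')_m^2\,r(z-z')^m .$$

The first term is handled by (6.3), and the second has expectation $o(1)$. The third has expectation at most

$$\lambda^2\sum_{m\ge1}n(\theta')_m^2\int r(z)^mdz .$$

The weights $n(\theta')_m^2$ have bounded sum. Each tends to zero, since it is at most $(m+1)n\|\theta\|^2$. Finally $\int r^mdz\to0$ as $m\to\infty$. So this expectation also tends to zero. ∎

**Remark. I.** The gain on the line also requires irregular sampling. If $Z$ is replaced by a fixed lattice, interpolation by disjoint bumps gives $Q_Z(g)\lesssim\sum|g(z)|^2$. The first case in the proof of Theorem 3.2 then yields the lower bound $n^{-2/5}$ for every $d$ and $\nu$.

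**II.** The lower bounds remain valid when the correlation is unknown, and in any larger model containing the given Matérn copula. The estimator constructed for $d=1$, $\nu\ge5/2$ does use $a$ and $\nu$. Adaptation to these parameters is not treated here, and neither is the effect of the locations on the constant when $d=1$ and $2<\nu<5/2$.

## References

[1] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.

[2] D. Blanke and B. Pumo, Optimal sampling for density estimation in continuous time, *J. Time Ser. Anal.*, **24** (2003), 1–23.

[3] C. de Boor, How small can one make the derivatives of an interpolating function?, *J. Approx. Theory*, **13** (1975), 105–116.

[4] D. Bosq, Parametric rates of nonparametric estimators and predictors for continuous time processes, *Ann. Statist.*, **25** (1997), 982–1000.

[5] A. Bücher and N. Klein, Copulas for geostatistical data: foundations, modeling principles and statistical inference, arXiv:2607.23063, 2026.

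[6] J. V. Castellana and M. R. Leadbetter, On smoothed probability density estimation for stationary processes, *Stochastic Process. Appl.*, **21** (1986), 179–193.

[7] X. Chen, W. B. Wu and Y. Yi, Efficient estimation of copula-based semiparametric Markov models, *Ann. Statist.*, **37** (2009), 4214–4253.

[8] S. P. Ellis, Density estimation for point processes, *Stochastic Process. Appl.*, **39** (1991), 345–358.

[9] E. W. Frees, Estimating densities of functions of observations, *J. Amer. Statist. Assoc.*, **89** (1994), 517–525.

[10] M. B. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.*, **56** (2008), 607–617.

[11] C. A. J. Klaassen and J. A. Wellner, Efficient estimation in the bivariate normal copula model: normal margins are least favourable, *Bernoulli*, **3** (1997), 55–77.

[12] A. N. Kolmogorov and Yu. A. Rozanov, On strong mixing conditions for stationary Gaussian processes, *Theory Probab. Appl.*, **5** (1960), 204–208.

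[13] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge Univ. Press, 2017.

[14] E. Masry, Probability density estimation from sampled data, *IEEE Trans. Inform. Theory*, **29** (1983), 696–709.

[15] A. Schick and W. Wefelmeyer, Root $n$ consistent and optimal density estimators for moving average processes, *Scand. J. Statist.*, **31** (2004), 63–78.

[16] H. S. Shapiro and R. A. Silverman, Alias-free sampling of random noise, *J. Soc. Indust. Appl. Math.*, **8** (1960), 225–248.

[17] M. Sköld and O. Hössjer, On the asymptotic variance of the continuous-time kernel density estimator, *Statist. Probab. Lett.*, **44** (1999), 97–106.

[18] M. L. Stein, *Interpolation of Spatial Data*, Springer, 1999.

[19] H. Takahata, Nonparametric density estimations for a class of marked point processes, *Yokohama Math. J.*, **41** (1994).

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

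[21] H. Wendland, *Scattered Data Approximation*, Cambridge Univ. Press, 2005.
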